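# Prototype classifiers: On the number of prototypes needed to represent a Boolean function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nearest-neighbor representation of a Boolean function is a set of labeled prototypes in $\mathbb{R}^n$ that classifies every point of $\{0,1\}^n$ correctly. Hajnal, Liu and Turán showed that $O(2^n/n)$ prototypes always suffice and that almost all functions need more than $2^{n/2}/n$, and they left the gap open. Parameter counting raises the lower bound to $\Omega(2^n/n^2)$. We prove that the correct order is $2^n/(n\log n)$, both in the worst case and for almost all functions. Both bounds rest on the link between linear discriminative models and K-means. The partition induced by a discriminative model is determined by the sizes and means of its clusters, which gives the lower bound. Conversely, completing the square turns a discriminative model into a prototype classifier, and we construct discriminative models that store $\Omega(n\log n)$ labels per logit.

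## 1 Introduction

Replacing a data set by a few prototypes is one of the oldest ideas in pattern recognition. It underlies K-means, vector quantization and condensed nearest-neighbor rules. A basic question is how far such a representation can compress arbitrary labels.

Hajnal, Liu and Turán [1] formalized this question on the Boolean cube. A *nearest-neighbor representation* of $f:\{0,1\}^n\to\{0,1\}$ is a set of prototypes in $\mathbb{R}^n$, each labeled 0 or 1, such that all the prototypes nearest to an input $x$ have label $f(x)$. Let $\mathrm{NN}(f)$ be the smallest size of such a set. They proved that $\mathrm{NN}(f)\le(1+o(1))2^{n+2}/n$ for every $f$, and that $\mathrm{NN}(f)>2^{n/2}/n$ for almost all $f$. Narrowing this gap is one of their open problems.

Later studies examined particular functions, the precision of the prototypes and connections to circuits [2], [3]. The VC dimension of $K$ prototypes is $O(nK\log K)$ [4], which implies a worst-case lower bound of $\Omega(2^n/n^2)$. To our knowledge, $2^n/n^2$ and $2^n/n$ were the best available orders. Neither is the right one.

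Our starting point comes from deep clustering. Jabi, Pedersoli, Mitiche and Ben Ayed [5] related discriminative clustering with multilogit posteriors to K-means. They complete a square to turn logits into distances, and they express the weights and biases through cluster means and sizes. For soft posteriors, their derivation omits the softmax normalizer, as noted in [6]. We need only hard decisions, which the normalizer does not affect, and we prove the form of the link that we use. Our contributions are as follows.

- We show that, on the cube, discriminative models and prototype classifiers have the same size up to a factor of two (Proposition 1).
- By counting K-means statistics instead of real parameters, we show that almost all functions need $(1-o(1))2^n/(n\log_2 n)$ prototypes (Proposition 3).
- We prove a matching upper bound for every function (Proposition 7).

Together, these results settle the order of growth:

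$$\max_f \mathrm{NN}(f)=\Theta\!\left(\frac{2^n}{n\log n}\right).\tag{1}$$

## 2 Discriminative models and prototypes

A *discriminative model* of size $K$ consists of affine logits $\ell_k(x)=\theta_k^Tx+b_k$, $k=1,\dots,K$, each labeled 0 or 1. It computes $f$ on $S\subseteq\{0,1\}^n$ if, at each $x\in S$, every maximal logit has label $f(x)$. Let $L(f,S)$ be the smallest size of such a model, with $L(f,\emptyset)=0$, and write $L(f)=L(f,\{0,1\}^n)$. Logarithms are natural unless a base is shown.

### 2.1 Completing the square

The partitions induced by affine logits are power diagrams, which are sections of Voronoi diagrams in one more dimension [7]. A Boolean version of this fact, using dummy variables, appears in [3]. On the cube, no extra variable is needed.

**Proposition 1.** *Every $f$ satisfies $L(f)\le \mathrm{NN}(f)\le 2L(f)$.*

*Proof.* Minimizing $\|x-c\|^2$ over prototypes $c$ is the same as maximizing the affine function $2c^Tx-\|c\|^2$. This gives the first inequality.

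For the second, write $x=(x',t)$ with $t\in\{0,1\}$. On facet $t$, we have $\ell_k(x)=\theta_k'^Tx'+b_{k,t}$. Set $\gamma_{k,t}=-\|\theta_k'\|^2-2b_{k,t}$. For a large $R$, give the label of $\ell_k$ to both prototypes

$$c_{k,0}=\Big(\theta_k',\,-\sqrt{R+\gamma_{k,0}}\Big),\qquad c_{k,1}=\Big(\theta_k',\,1+\sqrt{R+\gamma_{k,1}}\Big).$$

For $x$ on facet $t$,

$$\|x-c_{k,t}\|^2-R=\|x'\|^2-2\ell_k(x),$$

whereas $\|x-c_{k,1-t}\|^2-R\to\infty$ as $R\to\infty$. For large $R$, the nearest prototypes therefore correspond to the maximal logits. Prototypes that are never nearest can be dropped. ∎

### 2.2 Combining models

The advantage of logits over prototypes is that they can be added.

**Proposition 2.** *Let $S\subseteq\{0,1\}^n$.*

*(a) For affine functions $g_1,\dots,g_N$, let $S_i$ be the set of points of $S$ at which $g_i$ is maximal among them. Then $L(f,S)\le\sum_i L(f,S_i)$.*

*(b) If $F$ is affine and integer-valued on the cube, then $L(f,S)\le\sum_j L(f,S\cap\{F=j\})$.*

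*(c) For every point $x$, $L(f,S\cup\{x\})\le L(f,S)+1$.*

*Proof.* Let $\Lambda$ be large. For (a), add $\Lambda g_i$ to each logit of a model for $S_i$, and take the union of the models. For (b), apply (a) to $g_j=2jF-j^2=F^2-(F-j)^2$. For (c), add the logit $\Lambda(1-2\,\mathrm{dist}(\cdot,x))$ with label $f(x)$. Here $\mathrm{dist}(\cdot,x)$ is the Hamming distance to $x$, which is affine on the cube. ∎

By (c), a model may make errors, at the price of one additional logit per error.

## 3 A lower bound from K-means statistics

The following argument is a multi-class form of Chow's argument for threshold functions [8]. The optimality property behind it is well known for power diagrams [9].

**Proposition 3.** *The number of functions with $L(f)\le K$ is at most*

$$2^K\big(e(1+2^n/K)\big)^{(n+1)K}.\tag{2}$$

*Consequently, for every fixed $\varepsilon\in(0,1)$, almost all functions satisfy $\mathrm{NN}(f)\ge(1-\varepsilon)2^n/(n\log_2 n)$.*

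*Proof.* We may assume that there are exactly $K$ logits. After a small perturbation of the biases, each input has a unique maximal logit. Let $A_k$ be the cluster on which $\ell_k$ wins, and put $N_k=|A_k|$ and $M_k=\sum_{x\in A_k}x$. The total score depends on the partition only through these statistics:

$$\sum_k\sum_{x\in A_k}\ell_k(x)=\sum_k\big(\theta_k^TM_k+b_kN_k\big).$$

Every other partition has a strictly smaller score under the same logits, so it has different statistics. Thus the statistics and the $K$ labels determine $f$.

The statistics consist of $(n+1)K$ nonnegative integers whose sum is at most $(n+1)2^n$. The number of such tuples is

$$\binom{(n+1)(2^n+K)}{(n+1)K}\le\big(e(1+2^n/K)\big)^{(n+1)K},$$

which proves (2). For $K=\lfloor(1-\varepsilon)2^n/(n\log_2n)\rfloor$, the binary logarithm of (2) is $(1-\varepsilon+o(1))2^n$. There are $2^{2^n}$ functions, and Proposition 1 completes the proof. ∎

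## 4 A matching upper bound

We split the cube into sparse classes by a linear hash. Within a class, we cover the positive points by half-spaces, called *caps*, each containing on the order of $n\log n$ points of the class. Such a cap is very unlikely to avoid all the negative points. However, there are $n^{\Omega(n)}$ essentially different caps, which is enough to compensate. This step is inspired by the superexponential number of facets of random 0/1 polytopes, discovered by Bárány and Pór [10].

The covering argument needs some randomness in the constraints. We first obtain it by erasing points at random, and we remove the erasures in Section 4.4.

### 4.1 Caps with small overlaps

**Proposition 4.** *Let $m$ be larger than an absolute constant, let $6\le\kappa\le3m^2$, and put*

$$s=\frac{m\log m}{1000\log\kappa}.\tag{3}$$

*There exist half-space subsets $(C_\theta)_{\theta\in\Theta}$ of $\{\pm1\}^m$, a prime $p$, and a vector $w\in\{0,\dots,p-1\}^m$ with the following properties. Write $X_r=\{z:w^Tz\equiv r \pmod p\}$.*

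*(a) Every point lies in exactly $D\ge1$ caps, where $p|\Theta|/D\le2^{m+1}/s$.*

*(b) There are subsets $\Theta_r\subseteq\Theta$ and an exceptional set $Z$, with $|Z|\le5\cdot2^m/s$, such that each $z\in X_r\setminus Z$ lies in at least $D/2$ caps indexed by $\Theta_r$. For two independent uniform choices $\theta,\theta'$ among these caps,*

$$\mathbb{E}\,\kappa^{|C_\theta\cap C_{\theta'}\cap X_r|-1}\le1+e^{-\sqrt m}.\tag{4}$$

The proof is given in the Appendix.

### 4.2 Covering the positive points

Sampling caps independently until almost everything is covered would lose a factor $\log s$, which is the entire gain. We therefore cover in rounds, in the spirit of the Rödl nibble [11]. Each round is analyzed by planting and a second-moment bound, a combination also used in [12], followed by a sequential coupling of the kind used by Marton [13].

A random set is called *independent, with densities $\pi_x$,* if it contains each point $x$ independently with probability $\pi_x$.

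**Proposition 5.** *Let $0<\beta\le1/2$, and let $\mathcal{E}$ be a finite family of subsets of $X$, with repetitions allowed. Suppose that each $x\in X$ lies in between $D/2$ and $D$ members, where $D>0$. Suppose also that two independent uniform members $E,E'$ containing $x$ satisfy*

$$\mathbb{E}\,(3/\beta)^{|E\cap E'|-1}\le1+\delta.\tag{5}$$

*Let $X=X^+\sqcup X^-$, and let $B\subseteq X^-$ be independent with density $\beta$. For a subfamily $\mathcal{F}$, call a point an error if it is an uncovered point of $X^+$ or a covered point of $X^-\setminus B$. For every integer $J\ge1$, there is a random subfamily $\mathcal{F}$, depending on $B$, such that*

$$\mathbb{E}|\mathcal{F}|\le\frac{32|\mathcal{E}|}{D},\qquad \mathbb{E}[\#\text{errors}]\le|X|\big(e^{-\beta J/16}+2J\sqrt\delta\big).$$

*Proof.* A round starts with a set $U\subseteq X^+$ of points that remain to be covered. We maintain the invariant that $B\cup U$ is independent, with densities $\pi_x=\beta$ on $X^-$ and $\pi_x=\rho\le1/2$ on $X^+$.

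**Planting step.** Consider the following auxiliary experiment. Select each member of $\mathcal{E}$ an independent Poisson number of times, with mean

$$\lambda=\frac{\beta\sqrt\rho}{2D}.$$

Each selected copy marks each of its points $x$ independently with probability $\sigma_x$, where $\sigma_x=1$ on $X^-$ and $\sigma_x=\sqrt\rho$ on $X^+$. If $x$ lies in $d_x$ members, it is marked with probability $a_x=1-e^{-\lambda\sigma_xd_x}$. We have $a_x\le\pi_x/2$ everywhere, and $a_x\ge\beta\rho/8$ on $X^+$.

Separately, draw an independent set $R$ with densities $r_x=(\pi_x-a_x)/(1-a_x)$. Then

$$r_x\ge\pi_x/2\ \text{ on }X,\qquad r_x\le\rho-a_x(1-\rho)\le\rho(1-\beta/16)\ \text{ on }X^+.\tag{6}$$

Let $Y'$ be the union of $R$ and the marked points, identified with its indicator vector. By construction, $\Pr(Y'_x=1)=\pi_x$.

**Near-independence step.** Fix $x$. Choose a uniform member containing $x$, and let $M$ be the random set of points other than $x$ that it marks. We compare $R\cup M$ with $R$ on $X\setminus\{x\}$.

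Given the member $E$, the likelihood ratio is $\prod_{v\in E\setminus\{x\}}\xi_v$, where $\xi_v$ is the likelihood ratio of $\mathrm{Bernoulli}(r_v+(1-r_v)\sigma_v)$ to $\mathrm{Bernoulli}(r_v)$. Under the law of $R$, the $\xi_v$ are independent with mean one. By (6),

$$\mathbb{E}\,\xi_v^2=1+\frac{(1-r_v)\sigma_v^2}{r_v}\le\frac3\beta.$$

Averaging over two members and using (5), we find that the $\chi^2$ divergence of $R\cup M$ from $R$ is at most $\delta$. Their total variation distance is thus at most $\sqrt\delta/2$.

Let $N$ be the number of selected copies containing $x$, so that $\mathbb{E}N\le1$. Condition on $N$, on which of these copies mark $x$, and on whether $x\in R$. This determines $Y'_x$. Outside $x$, we then have

$$Y'=Y''\cup M_1\cup\dots\cup M_N.$$

Here $Y''$ consists of $R$ and the marks made by copies not containing $x$, and the $M_i$ are independent copies of $M$. The law of $Y''$ outside $x$ is unaffected by the conditioning.

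Taking a union with a further independently drawn set cannot increase total variation. Removing the $M_i$ one at a time therefore shows that, outside $x$, the conditional law of $Y'$ is within $N\sqrt\delta/2$ of the law of $Y''$. Hence the law of $(Y'_x,Y'_{X\setminus\{x\}})$ is within $\sqrt\delta/2$ of a product law with the same first marginal. It is consequently within $\sqrt\delta$ of the product of its own two marginals.

Order $X$ with the points of $X^-$ first, and let $q_x=\Pr(Y'_x=1\mid Y'_{<x})$. The total variation distance between the law of $(Y'_x,Y'_{<x})$ and the product of its two marginals equals $\mathbb{E}|q_x-\pi_x|$. Therefore

$$\mathbb{E}|q_x-\pi_x|\le\sqrt\delta.\tag{7}$$

**Coupling step.** Using fresh randomness for each $x$, draw $u_x$ uniformly from $[0,q_x]$ if $x\in Y'$, and from $(q_x,1]$ otherwise. Given its predecessors, $u_x$ is uniform on $[0,1]$. Thus $Y=\{x:u_x\le\pi_x\}$ is independent with densities $\pi_x$, and (7) gives

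$$\mathbb{E}|Y\triangle Y'|\le|X|\sqrt\delta.\tag{8}$$

The set $Y\cap X^-$ depends only on $Y'\cap X^-$ and the fresh randomness, so it is independent of $R\cap X^+$. By (6), we can add random points to $R\cap X^+$ to obtain a set $U'$ such that $(Y\cap X^-)\cup U'$ is independent, with densities $\beta$ on $X^-$ and $\rho(1-\beta/16)$ on $X^+$.

Since $B\cup U$ has the law of $Y$, we may sample the whole experiment conditionally on $Y=B\cup U$. We add the selected members to $\mathcal{F}$ and pass $U'$ to the next round. This preserves the invariant.

A point of $X^-\setminus B$ covered in this round lies in $Y'\setminus Y$. A point of $U$ that is neither covered nor passed on lies in $Y\setminus Y'$. The expected number of errors caused by the round is therefore bounded by (8).

**Iteration.** Split $X^+$ into two parts by fair coins, and run $J$ rounds for each part, starting from $\rho=1/2$. The expected number of members selected in the two runs is at most

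$$2\cdot\frac{\beta|\mathcal{E}|}{2D}\sum_{j\ge0}(1-\beta/16)^{j/2}\le\frac{32|\mathcal{E}|}{D}.$$

In expectation, at most $|X|e^{-\beta J/16}$ points remain at the end. Adding (8) over the $2J$ rounds completes the proof. ∎

### 4.3 Functions with random erasures

**Proposition 6.** *Let $m$ be large, let $m^{-2}\le\beta\le1/2$, and let $f$ be any function on $\{0,1\}^{2m}$. Erase each point independently with probability $\beta$, and let $S$ be the remaining set. For an absolute constant $C$,*

$$\mathbb{E}\,L(f,S)\le C\,\frac{4^m\log(3/\beta)}{m\log m}.$$

*Proof.* Apply Proposition 4 with $\kappa=3/\beta$. Recode the first $m$ bits as $z\in\{\pm1\}^m$, and read the last $m$ bits as an integer $v\in[0,2^m)$. The function

$$F(z,v)=w^Tz+pv$$

is affine and integer-valued. Each residue modulo $p$ accounts for at most $2^m+2m\le2^{m+1}$ of its values.

Fix a value $j\equiv r\pmod p$. The projection $(z,v)\mapsto z$ maps $\{F=j\}$ injectively into $X_r$. Transfer the labels and erasures along this map, and give label 1 to the points of $X_r$ outside its image.

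Apply Proposition 5 to $X=X_r\setminus Z$, split according to the labels, with $B$ the set of erased negative points and

$$\mathcal{E}=(C_\theta\cap X)_{\theta\in\Theta_r},\qquad \delta=e^{-\sqrt m},\qquad J=m^3.$$

For large $m$, the expected number of errors is at most $|X_r|/s$.

Build a model from the constant logit 0, with label 0, and one logit of label 1 for each selected cap. Choose the latter to be positive on its cap and negative on the rest of $\{\pm1\}^m$. Correct the errors and the points of $Z$ by Proposition 2(c). Since $|\Theta|\ge D$,

$$\mathbb{E}\,L(f,S\cap\{F=j\})\le\frac{33|\Theta|}{D}+|Z\cap X_r|+\frac{|X_r|}{s}.$$

Summing over $j$ by Proposition 2(b), we obtain

$$\mathbb{E}\,L(f,S)\le2^{m+1}\left(\frac{33p|\Theta|}{D}+|Z|+\frac{2^m}{s}\right)\le\frac{144\cdot4^m}{s}.$$

The claim follows from (3). ∎

### 4.4 Arbitrary functions

We now let two cells compete for each input. From the viewpoint of one cell, the points won by its competitors are random erasures.

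**Proposition 7.** *Every $f:\{0,1\}^n\to\{0,1\}$ satisfies $\mathrm{NN}(f)=O(2^n/(n\log n))$.*

*Proof.* By Proposition 1, it suffices to bound $L(f)$. Fixing variables does not increase $L$, so we may add at most five dummy variables and assume that $n=6m$. Read an input as three $2m$-bit integers $(u,y_1,y_2)$, and put $F=u+y_1+y_2$. A *cell* is a nonempty set

$$A=A(j,i,a)=\{F=j,\ y_i=a\},\qquad i\in\{1,2\},$$

where cells with different indices are regarded as different. The following properties are immediate:

- There are at most $2\cdot4^m\cdot(2\cdot4^m)=4\cdot16^m$ cells.
- Every point lies in exactly two cells, and two cells share at most one point.
- Within a cell, $u$ determines the point.

Give the cells independent uniform priorities $\tau_A\in(0,1)$, and define the affine functions

$$g_A=2jF-j^2-\mathrm{dist}(y_i,a)+\tau_A,$$

where the distance is between binary expansions. We have $g_A=F^2+\tau_A$ on $A$, and $g_A<F^2$ elsewhere. Each point is therefore won by whichever of its two cells has the higher priority. Let $S_A$ be the set won by $A$.

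Distinct points of $A$ have distinct competing cells. Given $\tau_A$, the cell thus loses each point independently with probability $1-\tau_A$. View $f$ on $A$ as a partial function of $u$, and extend it arbitrarily to $\{0,1\}^{2m}$.

If $1-\tau_A\ge m^{-2}$, Proposition 6 applies with $\beta=\min(1-\tau_A,1/2)$, because removing further points cannot increase $L$. Otherwise, we use $L(f,S_A)\le|A|\le4^m$. Hence

$$\mathbb{E}\,L(f,S_A)\le\frac{4^m}{m^2}+\frac{C\,4^m}{m\log m}\int_0^1\log\frac{3}{\min(t,1/2)}\,dt=O\!\left(\frac{4^m}{m\log m}\right).$$

Proposition 2(a) now gives

$$L(f)\le\sum_A\mathbb{E}\,L(f,S_A)=O\!\left(\frac{64^m}{m\log m}\right),$$

which is the claimed bound. ∎

Propositions 3 and 7 prove (1), and they show that almost all functions have this order of complexity.

## 5 Conclusion

The number of prototypes needed to represent an arbitrary Boolean function is $\Theta(2^n/(n\log n))$. Even with unlimited precision, a prototype stores only $\Theta(\log n)$ bits per coordinate at this scale, because the classifier is already determined by its labels and by the sizes and means of its clusters.

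Two questions remain. Our constant in the upper bound is very large, and we do not know whether the constant 1 in the lower bound is sharp. Also, the proof of Proposition 5 samples from a conditional law and gives no efficient procedure. It would be interesting to find representations of optimal order in time polynomial in the size of the truth table.

## Appendix

We prove Proposition 4. All estimates hold for sufficiently large $m$, uniformly in $\kappa$. Note that $1\le s\le m\log m$.

**The caps.** Let $\Theta$ consist of the $2^mm!$ signed permutations of $(1/m,2/m,\dots,1)$. For $\theta\in\Theta$, let $\nu_\theta(z)\propto e^{\theta^Tz}$ be the product distribution on $\{\pm1\}^m$, whose mean is $\mu_\theta=(\tanh\theta_i)_i$. The number $T=\theta^T\mu_\theta$ does not depend on $\theta$. Define

$$C_\theta=\{z:\theta^Tz\ge T\}.$$

By symmetry, all caps have the same size $V$, and every point lies in $D=|\Theta|V/2^m\ge m!$ of them.

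Under $\nu_\theta$, the variable $\theta^Tz$ is a sum of independent terms bounded by 1, with mean $T$ and variance between $m/8$ and $m$. By the central limit theorem, it lies in $[T,T+\sqrt m]$ with probability at least $1/4$. A point of this slab is at most $e^{\sqrt m}$ times as likely as any point of $C_\theta$. Therefore

$$1/V\le4e^{\sqrt m}\,\nu_\theta(z)\qquad\text{for all }z\in C_\theta.\tag{9}$$

Also, $\nu_\theta(z)\le0.9^m$ for all $z$, so $V\ge0.9^{-m}/4$.

Call a pair $(z,z')$ *$\theta$-correlated* if $(z-\mu_\theta)^T(z'-\mu_\theta)>m^{0.8}$. Under $\nu_\theta\otimes\nu_\theta$, this inner product is a sum of $m$ independent centered terms in $[-4,4]$. By Hoeffding's inequality and (9), the fraction of correlated pairs in $C_\theta\times C_\theta$ is at most

$$\eta=16\exp\big(2\sqrt m-m^{0.6}/32\big).\tag{10}$$

**Near caps.** Call $\theta,\theta'$ *near* if $\|\theta-\theta'\|^2\le5m^{0.95}$, and *far* otherwise. For a near pair, at least half of the coordinates differ by at most $\sqrt{10}\,m^{-0.025}$. Given $\theta$, each such coordinate of $\theta'$ has at most $7m^{0.975}$ possible values, out of $2m$. Since $D\ge(m/e)^m$, the number of $\theta'$ near $\theta$ is at most

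$$2^m(2m)^m\big(3.5\,m^{-0.025}\big)^{m/2}\le m^{-m/100}D.\tag{11}$$

**Far caps.** The function $\sum_i\log\cosh\theta_i$ is constant on $\Theta$. Its gradient is $\mu_\theta$, and its Hessian is at least $\frac25I$ on $[-1,1]^m$. Strong convexity gives $(\theta-\theta')^T\mu_\theta\ge\|\theta-\theta'\|^2/5$. For a far pair, every $z\in C_{\theta'}$ thus satisfies

$$\theta'^T(z-\mu_\theta)\ge T-\theta'^T\mu_\theta\ge m^{0.95}.\tag{12}$$

By Hoeffding's inequality, this event has $\nu_\theta$-probability at most $\exp(-m^{0.9}/2)$. With (9), we get

$$|C_\theta\cap C_{\theta'}|\le V\exp(-m^{0.9}/3).\tag{13}$$

Next, suppose that $C_\theta\cap C_{\theta'}$ contains $j$ distinct points, no two of which are $\theta$-correlated. Summing (12) over them and applying Cauchy–Schwarz gives

$$j\,m^{0.95}\le\sqrt m\,\big(4mj+j^2m^{0.8}\big)^{1/2},\qquad\text{hence}\qquad j\le8m^{0.1}.\tag{14}$$

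**The hash.** By Bertrand's postulate, there is a prime $p\in[V/s,2V/s]$. It is odd, since $V/s$ is large. Part (a) follows from $|\Theta|/D=2^m/V$.

Choose $w$ uniformly modulo $p$. For distinct $z,z',z''$, the vectors $z'-z$ and $z''-z$ have different nonempty supports modulo $p$, so they are linearly independent. The events that $z'$ and $z''$ fall in the class of $z$ are therefore independent, each with probability $1/p$.

Let $\Theta_r$ consist of those $\theta$ for which $C_\theta\cap X_r$ has at most $3s$ points and contains no $\theta$-correlated pair of distinct points. We call these caps *admissible* for $X_r$.

Choose $z$ uniformly, and choose $\theta$ uniformly among the caps containing $z$. Equivalently, $\theta$ is uniform and $z$ is uniform in $C_\theta$. Given $z$ and $\theta$, the number of other points of $C_\theta$ in the class of $z$ has mean and variance at most $s$. By Chebyshev's inequality, it exceeds $3s-1$ with probability at most $1/s$.

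By (10), the expected number of correlated pairs of distinct points in this part of the cap, including pairs involving $z$, is at most $\eta(s+s^2)\le1/s$. The cap is thus inadmissible for the class of $z$ with probability at most $2/s$. By Markov's inequality, the following condition fails with probability at most $4/s$ over $z$ and $w$:

(i) At least $D/2$ caps containing $z$ are admissible for its class.

By (13), a fixed far pair of caps containing $z$ shares a second point in the class of $z$ with probability at most $s\exp(-m^{0.9}/3)$. By Markov's inequality again, the following condition fails with probability at most $1/s$:

(ii) At most $D^2\exp(-m^{0.8})$ ordered far pairs of caps containing $z$ share a second point in its class.

Fix $w$ for which the set $Z$ of points violating (i) or (ii) has size at most $5\cdot2^m/s$.

Let $z\in X_r\setminus Z$. There are at least $D^2/4$ ordered pairs of admissible caps containing $z$. A pair whose intersection within $X_r$ is $\{z\}$ contributes 1 to the average in (4). The other far pairs are controlled by (ii) and (14). The near pairs are controlled by (11) and the size bound $3s$. The average is therefore at most

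$$1+4\exp(-m^{0.8})\,\kappa^{8m^{0.1}}+4m^{-m/100}\kappa^{3s}.$$

Since $\kappa\le3m^2$ and $\kappa^{3s}=m^{3m/1000}$, this is at most $1+e^{-\sqrt m}$. This proves (b). ∎
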